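# The sharp second-order lower bound for the mesh-ratio of nested designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mesh-ratio of a finite subset of a compact set $\mathcal X\subset\mathbb R^d$ compares its covering radius with its packing radius. Pronzato and Zhigljavsky showed that if points are added one at a time in a set of positive volume, then the upper limit of the mesh-ratio is at least 2. We find the next term. For every $c>2/d$, the mesh-ratio of the first $n$ points exceeds $2-c/n$ infinitely often, and the constant $2/d$ is best possible in every dimension and for every norm. On an interval the best constant is $3/2$. On the cube with the maximum norm it lies between $(2-3\cdot2^{-d})/d$ and $2/d$.

AMS subject classifications: Primary 65D17, 05B30; secondary 52C17.

## 1. Introduction

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ and a compact set $\mathcal X\subset\mathbb R^d$ of positive volume. A sequence $x_1,x_2,\dots$ of distinct points of $\mathcal X$ defines nested designs $X_n=\{x_1,\dots,x_n\}$. Their *fill distance*, *separation radius* and *mesh-ratio* are
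$$
h(X_n)=\max_{x\in\mathcal X}\operatorname{dist}(x,X_n),\qquad q(X_n)=\tfrac12\min_{i<j\le n}\|x_i-x_j\|,\qquad \mathsf{MR}(X_n)=\frac{h(X_n)}{q(X_n)}.
$$
These quantities govern the accuracy and stability of scattered data approximation; see [9].

Pronzato and Zhigljavsky [6, Th. 1.1] proved that every sequence satisfies
$$
\limsup_{n\to\infty}\mathsf{MR}(X_n)\ge2. \tag{1.1}
$$
Greedy packing, which always adds a farthest point, gives $\mathsf{MR}(X_n)\le2$ for all $n\geq 2$; see [5] and [6, Th. 3.2]. Constructions with mesh-ratio at most 2 have since been developed for triangles [10] and polytopal domains [11], and the insertions that preserve this bound are characterized in [11, Th. 4.1].

More is known when $d=1$. On the circle, (1.1) is due to de Bruijn and Erdős [3], and refined bounds for the largest and smallest gaps taken separately are in [2]. If the number $N$ of insertions in an interval is fixed in advance, the optimal worst ratio is $2-(4\log2+o(1))/N$; see Teramoto, Asano, Katoh and Doerr [8] and the recent papers [4, 7]. For the square, [8] gives the upper bound 2 and a heuristic; see also the account in [1].

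We ask how far below 2 an infinite sequence can stay. Put
$$
\kappa(\mathcal X)=\sup\ \liminf_{n\to\infty}\ n\,\bigl(2-\mathsf{MR}(X_n)\bigr),
$$
where the supremum is over all sequences in $\mathcal X$. The bound (1.1) does not assert that $\kappa(\mathcal X)$ is finite. Our main result shows that $\sup_{\mathcal X}\kappa(\mathcal X)=2/d$.

**Theorem 1.1.** *Let $d\ge1$ and let the norm be arbitrary.*

*(i) For every compact $\mathcal X\subset\mathbb R^d$ of positive volume there is $c_{\mathcal X}>0$ such that every sequence of nested designs in $\mathcal X$ satisfies*
$$
\prod_{n=m}^{N}\min\Bigl\{1,\frac{\mathsf{MR}(X_n)}2\Bigr\}\ \ge\ c_{\mathcal X}\Bigl(\frac mN\Bigr)^{1/d},\qquad 2\le m\le N. \tag{1.2}
$$
*In particular, for every $c>2/d$ we have $\mathsf{MR}(X_n)>2-c/n$ infinitely often.*

*(ii) For every $c<2/d$ there are a compact set $\mathcal X\subset\mathbb R^d$ of positive volume and nested designs in $\mathcal X$ with $\mathsf{MR}(X_n)\le2-c/n$ for all large $n$.*

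Part (i) has a short proof. It accumulates the one-step inequality behind the proof of (1.1) in [6], whose one-dimensional form is also used in [7]. Most of the work lies in part (ii). The sets constructed there are disconnected at all scales, so it is natural to ask what happens on standard domains.

**Theorem 1.2.** *We have $\kappa([0,1])=3/2$. For $d\ge2$ and the maximum norm,*
$$
\frac{2-3\cdot2^{-d}}{d}\ \le\ \kappa([0,1]^d)\ \le\ \frac2d .
$$

For the Euclidean cube with $d\ge2$ we obtain only the upper bound $\kappa\le 2/d$, and we do not decide whether $\kappa$ is positive.

Section 2 proves Theorem 1.1(i), Section 3 contains the construction for Theorem 1.1(ii), and Section 4 proves Theorem 1.2.

## 2. Proof of Theorem 1.1(i)

Write $h_n=h(X_n)$ and $q_n=q(X_n)$. We use the standard volume bounds.

**Lemma 2.1** ([6, Lemma 2.1]). *There are $c_1,c_2>0$, depending only on $\mathcal X$ and the norm, such that $h_n\ge c_1n^{-1/d}$ and $q_n\le c_2n^{-1/d}$ for every design with $n\ge2$ points.*

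*Proof of Theorem 1.1(i).* Let $\mu_n=\min\{1,\mathsf{MR}(X_n)/2\}$. Since $x_{n+1}$ is within $h_n$ of $X_n$,
$$
q_{n+1}\le\min\{q_n,h_n/2\}=\mu_nq_n .
$$
Take $c_{\mathcal X}=\min\{1,c_1/(2c_2)\}$. If all factors in (1.2) equal 1, there is nothing to prove. Otherwise let $k\le N$ be the last index with $\mu_k<1$. Then
$$
\prod_{n=m}^N\mu_n\ \ge\ \frac{q_k}{q_m}\cdot\frac{h_k}{2q_k}\ \ge\ \frac{h_N}{2q_m}\ \ge\ c_{\mathcal X}\Bigl(\frac mN\Bigr)^{1/d}.
$$
If $\mathsf{MR}(X_n)\le2-c/n$ for all $n\ge m$, the product is $O(N^{-c/2})$, so $c\le2/d$. ∎

The following consequence of (1.2) shows that the mesh-ratio is nearly 2, or larger, for almost all $n$.

**Corollary 2.2.** *For $0<\rho<2$, at most $\dfrac{\log N}{d\log(2/\rho)}+O(1)$ indices $n\le N$ have $\mathsf{MR}(X_n)\le\rho$. Moreover, $\max_{N\le n\le2N}\mathsf{MR}(X_n)\ge2-O(1/N)$. Both bounds are uniform over all sequences in $\mathcal X$.*

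## 3. Construction of sequences with a nearly optimal second-order term

We look for a set on which the insertion distances of greedy packing decrease almost as regularly as $n^{-1/d}$. We first run a greedy algorithm that deletes a small part of the domain at each step, which makes its output stable under perturbation. We arrange for each local configuration to recur at many slightly different scales. A random perturbation then separates the individual insertion distances.

### 3.1. Reordering a sequence

For a sequence $Z$ of distinct points, write $p\prec z$ if $p$ precedes $z$, and let $Z_{\prec z}$ be the set of predecessors of $z$. Put $R(z)=\operatorname{dist}(z,Z_{\prec z})$, with $R=\infty$ at the first point.

**Lemma 3.1.** *Let $Z$ be infinite and bounded. Suppose that, for all but finitely many $w\in Z$,*
$$
\operatorname{dist}(z,Z_{\prec w})\le\max\{R(w),\|z-w\|\}\qquad\text{for all }z\succ w. \tag{3.1}
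$$
*Reorder $Z$ as $x_1,x_2,\dots$ so that $R_n=R(x_n)$ is nonincreasing, the function $R$ being kept unchanged. Then, in the closure of $Z$, we have $\mathsf{MR}(X_n)\le2R_{n+1}/R_n$ for all large $n$.*

*Proof.* Points with $R\ge s$ are $s$-separated. Hence the reordering exists, $R_n\to0$, and $2q(X_n)\ge R_n$.

Let $s=R_{n+1}$ be smaller than $R(w)$ for every exceptional $w$. Given $z\in Z$, let $w$ be the first point, in the order $\prec$, with $\|z-w\|\le s$. Then $\operatorname{dist}(z,Z_{\prec w})>s$. It follows that $R(w)>s$: this is immediate if $w=z$ or $w$ is exceptional, and otherwise it follows from (3.1). Thus $w\in X_n$, and $h(X_n)\le s$. ∎

### 3.2. Greedy packing with deletions

Fix $\ell\in(0,1]$. Put $M=4^8$ and, for $j\ge j_0$,
$$
a_j=2^{-2^j},\qquad s_j=a_j/j^3,\qquad \eta_j=4^{-j},\qquad P_j=M^j=\eta_j^{-8},\qquad Q_j=[0,a_j]^d .
$$
A *$j$-cube* is a closed cell of the grid $a_j\mathbb Z^d$. These grids are nested. In Sections 3.2 and 3.3, constants in $O(\cdot)$ depend only on $d$ and the norm, and $j_0$ is sufficiently large in terms of these.

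We build a sequence $Y$ in rounds $j=j_0,j_0+1,\dots$. It starts with finitely many *initial points*, which carry the vector $v=0$. A point $y$ of round $j$ carries a radius $r(y)$ and a vector $v(y)$ of norm $\eta_j^5r(y)$.

**The state before round $j$.** A *pattern* is a pair $(D,K)$. Here $D\subset Q_j$ is an $s_j/2$-separated set whose points carry vectors $v(p)$, and $K\subset Q_j$ is a nonempty union of $(j+1)$-cubes such that
$$
\eta_js_j\le\operatorname{dist}(x,D)\le s_j,\qquad \operatorname{dist}(x,\partial Q_j)\ge js_j\qquad(x\in K). \tag{3.2}
$$
There are finitely many patterns. Each has $P_j$ *placements*, which are homotheties $H$ with ratios $|H|=e^{-i\ell/P_j}$, $0\le i<P_j$. The cubes $HQ_j$, over all placements of all patterns, have disjoint interiors.

For each placement there is an injection $p\mapsto p_H$ from $D$ into the points of round $j-1$ (the initial points if $j=j_0$) with
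$$
\|p_H-Hp\|+\bigl\|v(p_H)-|H|v(p)\bigr\|=O(\eta_j^7s_j). \tag{3.3}
$$
No other point constructed so far lies in $HQ_j$.

For $j=j_0$ we use one pattern. Its set $D$ is a maximal $s_j$-separated subset of $Q_j$, with $v=0$, and $K$ is the union of all $(j+1)$-cubes in $Q_j$ on which (3.2) holds. We choose placements with disjoint images and take the points $Hp$ as the initial points.

**Round $j$.** Write $\eta=\eta_j$. For each pattern, regard $K$ as a collection of $(j+2)$-cubes and run the following algorithm.

> **Algorithm 1.** While $K\ne\emptyset$ and $r:=\max_{x\in K}\operatorname{dist}(x,D)>s_{j+1}$:
>
> 1. Choose a maximizer $x^*$ and a point $p_0\in D$ nearest to it. Put $u=p_0-x^*$ and, for $p\in D$,
> $$g_p(\alpha)=\|x^*+\alpha u-p\|/r-(1-\alpha).$$
> 2. Let $\alpha_0$ be the least nonnegative integer multiple of $\eta^2$ such that no $p\in D$ has $g_p(\alpha_0)\le\eta^3<g_p(\alpha_0+\eta^2)$. Put $\bar y=x^*+\alpha_0u$, $r(\bar y)=r$ and $v(\bar y)=\eta^5u$.
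> 3. Delete from $K$ each cube that contains a point $x$ with $\|x-\bar y\|\le\eta r$, or a point $x$ with $\|x-\bar y\|\le3r$ and $\operatorname{dist}(x,D)>(1-\eta)r$.
> 4. Add $\bar y$ to $D$.

The value of $r$ never increases. Each $g_p$ is nonnegative and nondecreasing on $[0,\infty)$, and $g_{p_0}=0$ on $[0,1]$. A point $p$ therefore excludes at most one value in step 2, and none if $\|p-x^*\|>2r$. By induction $D$ is $r/2$-separated, so
$$
\alpha_0=O(\eta^2),\qquad \operatorname{dist}(\bar y,D)=(1-\alpha_0)r\ge r/2
$$
just before step 4. In particular, the algorithm terminates and $\bar y$ lies in the interior of $Q_j$.

For one placement $H$ after another, append to $Y$ the points $H\bar y$ in the order in which they were produced. Set $r(H\bar y)=|H|r(\bar y)$ and $v(H\bar y)=|H|v(\bar y)$. The $P_j$ images of $\bar y$ form an *orbit*. For points $p$ added to $D$ during the round we write $p_H=Hp$.

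**The state before round $j+1$.** Consider, in all patterns, the $(j+1)$-cubes that contain an undeleted $(j+2)$-cube. By (3.2), such a cube contains no point that was in $D$ at the start of the round. It contains $O(j^{3d})$ new points. By step 3, each of them has $\|v\|\le\eta r=O(a_{j+1})$.

Translate the cube to $Q_{j+1}$, and define its *type* to be the list of pairs (point, vector), rounded to the grid $\eta_{j+1}^7s_{j+1}\mathbb Z^{2d}$. There are at most $\exp O(j^{3d+1})$ types. Divide the cubes of each type into groups $C_0,\dots,C_{M-1}$, discarding fewer than $M$ cubes per type.

Each group gives a new pattern, with all $C_i$ identified with $Q_{j+1}$ by translation:

- Its set $D$ consists of the points in $C_0$, with their vectors.
- Its set $K$ consists of the $(j+2)$-cubes that are undeleted in every $C_i$ and have distance at least $(j+1)s_{j+1}$ from $\partial Q_{j+1}$. If there are none, the group is discarded.
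- Its placements are the maps $H\circ H_i$, $0\le i<M$. Here $H_i$ maps $Q_{j+1}$ onto the concentric subcube of $C_i$ with ratio $e^{-i\ell/P_{j+1}}$, and $H$ is any placement of the pattern containing $C_i$.

These placements have the required ratios, and their images have disjoint interiors. Condition (3.2) follows from step 3 and the stopping rule; the boundary condition ensures that a nearest point lies in $C_0$.

For the placement $H\circ H_i$, send $p$ to the image under $H$ of the matching point in $C_i$. The error in (3.3) is the rounding error plus $O(a_{j+1}/P_j)$, hence $O(\eta_{j+1}^7s_{j+1})$. No error is inherited from earlier rounds. Finally, $HC_i$ contains no point constructed before round $j$, by (3.2) and (3.3), and no point of round $j$ from another placement. This completes the induction.

### 3.3. Stability and density

Given any function $\theta:Y\to[0,2]$, put $y'=y+\theta(y)v(y)$ and let $Z=(y')$, in the order of $Y$.

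Let $y=H\bar y$ be a point of round $j$, and let $D$ be as it was just before $\bar y$ was added. The *neighbours* of $y$ are the points $p_H$ with $p\in D$ and $\|p-\bar y\|\le2r(\bar y)$.

**Lemma 3.2.** *With $\eta=\eta_j$, the following hold uniformly in $\theta$.*

*(a) $R(y')=(1+O(\eta^2))\,r(y)$, and this distance is attained at a displaced neighbour. Every neighbour satisfies*
$$
\|v(p_H)\|=O(\eta^4r(y)),\qquad \|p_H-Hp\|+\bigl\|v(p_H)-|H|v(p)\bigr\|=O(\eta^6r(y)).
$$
*(b) As a function of $\theta(y)$ alone, $-\log R(y')$ has all its difference quotients equal to $\eta^5(1+O(\eta))$.*

*(c) Condition (3.1) holds for $w=y'$.*

*Proof.* Let $K_y$ be the set $K$ just after step 3 for $\bar y$. Every $z\succ y$ lies in the interior of one of the placed cubes of round $j$. If this cube is $HQ_j$, then
$$
\operatorname{dist}(z,HK_y)=O(\eta^2r(y)). \tag{3.4}
$$
For $z$ of round $j$, this follows from $\alpha_0=O(\eta^2)$. Points of round $j+1$ are within $O(\eta^2s_{j+1})$ of the placed sets $K$ with which that round starts, and all later points lie in those sets. Those of the sets that lie in $HQ_j$ are within $O(\eta^7s_{j+1})$ of $HK_y$. This proves (3.4).

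If $z$ lies in another placed cube, the same argument with (3.2) shows that $\|z-y\|\ge js_j/3$, and that $z$ is within $2s_j$ of a point constructed before round $j$. In both cases $\|z-y\|\ge\eta r(y)/2$, using step 3 in the first. Since $y$ was arbitrary,
$$
\|v(p)\|\le2\eta_i^4\|z-p\|\qquad\text{whenever $p$ is of round $i$ and }p\prec z. \tag{3.5}
$$
Moreover, if $x$ is within $O(\eta^2s_j)$ of the set $K$ at the start of the round, then (3.2) and (3.3) give
$$
\|p_H-Hp\|+\bigl\|v(p_H)-|H|v(p)\bigr\|=O(\eta^6\|x-p\|)\qquad(p\in D). \tag{3.6}
$$
For points $p$ added in round $j$, the left side is zero.

(a) Predecessors of $y$ other than the $p_H$ are at distance at least $js_j/3$ from $y$. By (3.5), they remain at distance at least $js_j/4$ after displacement. For $p\in D$, (3.5) and (3.6) give $\|p_H'-Hp\|=O(\eta^4\|y-Hp\|)$. The assertions now follow from $\operatorname{dist}(\bar y,D)=(1-\alpha_0)r(\bar y)$, (3.5) and (3.6).

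(b) For a neighbour $p_H$, put
$$
f_p(\alpha)=\frac{\bigl\|y+\alpha|H|u-p_H'\bigr\|}{r(y)}=1-\alpha_0-\alpha+g_p(\alpha_0+\alpha)+O(\eta^4).
$$
Then $R(y')=r(y)\min_pf_p(\eta^5\theta(y))$. If $g_p(\alpha_0)>\eta^3$, then $f_p>f_{p_0}$ on $[0,2\eta^5]$, and $p$ can be ignored.

Otherwise step 2 gives $0\le g_p\le\eta^3$ on $[\alpha_0,\alpha_0+\eta^2]$. The secant of $f_p$ over $[2\eta^5,\eta^2]$ then has slope $-1+O(\eta)$. As $f_p$ is convex and 1-Lipschitz, its difference quotients on $[0,2\eta^5]$ lie in $[-1,-1+O(\eta)]$. The minimum inherits these bounds, and (b) follows.

(c) If $z$ lies in another placed cube, then $\operatorname{dist}(z',Z_{\prec y'})\le3s_j\le\|z'-y'\|$. Otherwise take $x\in K_y$ with $\|z-Hx\|=O(\eta^2r(y))$. By (3.5), (3.6) and $r(z)=O(r(y))$,
$$
\operatorname{dist}(z',Z_{\prec y'})\le|H|\operatorname{dist}(x,D)+O(\eta^2r(y)).
$$
If $\|x-\bar y\|\le3r(\bar y)$, step 3 bounds the right side by $(1-\eta+O(\eta^2))r(y)<R(y')$. If not, it is at most $2r(y)\le\|z'-y'\|$. ∎

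**Lemma 3.3.** *For small $s$, the quantity $s^d\,\#\{y\in Y:r(y)\ge s\}$ is bounded above and below by positive constants.*

*Proof.* By Lemma 3.2(a) with $\theta=0$, the points counted are $s/2$-separated. This gives the upper bound.

Let $V$ be the total volume of the first placed cubes. Let $V_j$ be the total volume of the sets $HK$ at the start of round $j$. Then $V_{j_0}\ge(1-O(j_0^{-2}))V$.

Cubes deleted in step 3 have diameter less than $\eta r$. Each meets either a ball of radius $\eta r$ or one of $O(1)$ shells $\{x:(1-\eta)r<\|x-p\|\le r\}$. So one step deletes volume $O(\eta r^d)$. There are $O(a_j^d/s^d)$ steps with $r\in(s,2s]$, and $O(2^j)$ such dyadic ranges in a round. Algorithm 1 therefore deletes a fraction $O(2^{-j})$ of $Q_j$.

All patterns have the same list of placement ratios, so taking intersections within groups multiplies this loss by at most $M$. The boundary condition and the contractions $H_i$ cost $O(j^{-2})V$. The cubes left out of groups cost at most
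$$
P_jM\exp\bigl(O(j^{3d+1})\bigr)\,a_j^{2d}\le j^{-2}a_j^d\le j^{-2}V .
$$
Hence $V_{j+1}\ge V_j-O(j^{-2})V$, and $V_j\ge V/2$ for all $j$.

Now let $s_{j+1}<s\le s_j$ with $j>j_0$, and interrupt Algorithm 1 once all steps with $r>s$ are done. The remaining sets $HK$ have total volume at least $V_{j+1}\geq V/2$. By (3.6), they are covered by balls of radius $2s$ centred at points of $Y$ with $r(y)\ge s/3$. This gives the lower bound. ∎

### 3.4. Proof of Theorem 1.1(ii)

Fix $\varepsilon>0$. Choose $\ell\in(0,1]$ such that $e^{d\ell}$ is rational and
$$
e^{2d\ell}\,(e^{d\ell}-1)/\ell<d+\varepsilon, \tag{3.7}
$$
and construct $Y$. Let $F$ be a large integer, and let $A$ be a positive integer such that $Ae^{df\ell}$ is an integer for $0\le f<F$.

For each such $f$, take $Ae^{df\ell}$ copies of $Y$ scaled by $e^{-f\ell}$, with radii and vectors scaled too. Translate all the copies far apart, and order their union $\widetilde Y$ round by round, and within a round copy by copy. Lemma 3.2 remains valid for $\widetilde Y$, since a point in another copy is handled like a point in another placed cube.

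Put $t(y)=-\log r(y)$ and
$$
N(t)=\#\{y\in\widetilde Y:t(y)\le t-\ell\}.
$$
By Lemma 3.3, $N(t)\asymp FAe^{dt}$ for large $t$, with constants independent of $F$ and $A$.

**Choice of the perturbation.** Define
$$
t_0=0,\qquad b_k=e^{-t_k/4},\qquad t_{k+1}=t_k+b_k,\qquad I_k=[t_k,t_{k+1}),\qquad \nu_k=\lceil(d+4\varepsilon)b_kN(t_k)\rceil .
$$
The *slots* in $I_{k+1}$ are the numbers $t_{k+1}+ib_{k+1}/\nu_k$, $0\le i<\nu_k$.

Let $\zeta(y)$, $y\in\widetilde Y$, be independent and uniform on $[0,1]$. We choose $\theta$ at the non-initial points in order. Given the earlier choices, let $L_y(\theta)$ be the value of $-\log R(y')$ when $\theta(y)=\theta$. Suppose $L_y(\zeta(y))\in I_k$. If $I_{k+1}$ has an unused slot, choose $\theta(y)$ so that $L_y(\theta(y))$ is the first such slot. Otherwise put $\theta(y)=\zeta(y)$.

For $y$ of round $j$ we have $b_k=O(s_j^{1/4})\le\eta_j^8$. By Lemma 3.2(b), the choice is possible, and
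$$
0\le\theta(y)-\zeta(y)\le\eta_j^2. \tag{3.8}
$$
Let $S_k$ be the number of $y$ with $L_y(\zeta(y))\in I_k$. We shall prove that
$$
\sum_k\mathbb P(S_k>\nu_k)<\infty. \tag{3.9}
$$

**Reduction to local random variables.** Write $t=t_k$ and $b=b_k$, and let $k\to\infty$. Only points with $t(y)=t+o(1)$ can contribute to $S_k$. There are $O(e^{dt})$ of them. The number $\eta=\eta_j$ attached to such a point tends to zero uniformly, and $1/\eta=O(t^2)$ because $2^j=O(t)$.

Let $\sigma(y)$ be the value that $L_y(0)$ would take if $\theta(p)=\zeta(p)$ for all $p\prec y$. It depends only on the values of $\zeta$ at the neighbours of $y$. By (3.8) and Lemma 3.2(a), $L_y(0)=\sigma(y)+O(\eta^6)$.

Let $\pi_y$ be the conditional probability that $L_y(\zeta(y))\in I_k$, given $\zeta(p)$ for all $p\prec y$. Lemma 3.2(b) gives, for a suitable constant $C$,
$$
\sum_y\pi_y\le(1+o(1))\,bW,\qquad W=\sum_y\eta^{-5}\,\mathbf 1\{-C\eta^6\le t-\sigma(y)\le\eta^5+C\eta^6\}. \tag{3.10}
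$$

**The mean of $W$.** Consider the orbit in $Y$ of a point $\bar y$ of round $j$, and put $\bar t=-\log r(\bar y)$. Its images in $\widetilde Y$ have
$$
t(y)=\bar t+i\ell/P_j,\qquad 0\le i<FP_j,
$$
and each value occurs at most $Ae^{d(t(y)-\bar t)}$ times. By Lemma 3.2(a), $\sigma(y)=t(y)+\xi_y+O(\eta^6)$, where
$$
\xi_y=-\log\min_p\frac{\|\bar y-p-\zeta(p_H)v(p)\|}{r(\bar y)}=O(\eta^2)
$$
and the minimum runs over the $p$ that define the neighbours. The law of $\xi_y$ is the same for all the images, because $p\mapsto p_H$ is injective.

For each fixed value of $\xi$, at most $(1+o(1))\eta^5P_j/\ell$ indices $i$ are compatible with the condition in (3.10). Integrating over the common law, the images of the orbit contribute at most
$$
(1+o(1))\,AP_j\ell^{-1}e^{d(t-\bar t)}
$$
to $\mathbb EW$. They contribute nothing unless $-\ell\le t-\bar t\le(F+1)\ell$. The orbit itself has $P_j$ points, each with $\bar t\le t(y)<\bar t+\ell$. Therefore
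$$
\mathbb EW\le(1+o(1))\,\frac{e^{d\ell}}{\ell}\,A\Sigma,\qquad \Sigma=\sum_{\substack{y\in Y\\-2\ell\le t-t(y)\le(F+1)\ell}}e^{d(t-t(y))}.
$$

Summing a geometric series in $f$ shows that each $y$ in this sum has at least
$$
A\,\frac{e^{d(t-t(y)-\ell)}-1}{e^{d\ell}-1}
$$
images counted by $N(t)$. The sum has $O(e^{dt})=O(N(t)/(FA))$ terms, with constants independent of $F$ and $A$. Hence
$$
A\Sigma\le e^{d\ell}\bigl(e^{d\ell}-1+O(1/F)\bigr)N(t).
$$
By (3.7), we can fix $F$, and then $A$, so that $\mathbb EW\le(d+2\varepsilon)N(t)$ for large $k$.

**Concentration.** The points that can contribute to $W$ are separated by a constant multiple of $e^{-t}$, and their neighbours lie within $O(e^{-t})$ of them. So each term of $W$ is independent of all but $O(1)$ others. Each term is $O(t^{10})$, whence $\operatorname{Var}W=O(t^{20}e^{dt})$.

The difference $S_k-\sum_y\pi_y$ is a sum of martingale differences. Its variance is at most $\mathbb E\sum_y\pi_y=O(be^{dt})$. By Chebyshev's inequality, both
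$$
W\le(d+3\varepsilon)N(t)\qquad\text{and}\qquad S_k\le\sum_y\pi_y+\tfrac12\varepsilon bN(t)
$$
hold outside an event of probability $O(t^{20}e^{-dt}+e^{t/4-dt})$. For large $k$ these inequalities and (3.10) give $S_k\le\nu_k$. There are $O(e^{t/4})$ numbers $t_k$ in $[t,t+1]$, and $d>1/2$. This proves (3.9).

**Conclusion.** By the Borel–Cantelli lemma, there is a realization in which all but finitely many points receive distinct slots. Let $Z$ be the resulting sequence and $\mathcal X$ its closure.

For small $s$, the set $Z$ contains at least a constant times $s^{-d}$ points that are $s$-separated. The volume of the $s$-neighbourhood of $\mathcal X$ is therefore bounded below, and $\operatorname{vol}(\mathcal X)>0$.

Reorder $Z$ as in Lemma 3.1, which applies by Lemma 3.2(c). Let $n$ be large, with $-\log R_n\in I_{k+1}$. Every point counted by $N(t_k)$ has $-\log R<t_k$, by Lemma 3.2(a), so $n\ge N(t_k)$. The spacing of the slots gives
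$$
\log\frac{R_n}{R_{n+1}}\ \ge\ \frac{b_{k+1}}{\nu_k}\ \ge\ \frac{1-o(1)}{(d+4\varepsilon)\,n}.
$$
Thus $\liminf n(2-\mathsf{MR}(X_n))\ge2/(d+4\varepsilon)$, and $\varepsilon$ was arbitrary. ∎

## 4. Proof of Theorem 1.2

### 4.1. The interval

The lower bound comes from the sequence of de Bruijn and Erdős [3]. Take $x_1=0$, $x_2=1$ and $x_{k+1}=\log_2(2k-1)\bmod1$ for $k\ge2$. The gaps of $X_{m+1}$ have lengths $\log_2(1+1/i)$, $m\le i<2m$. Hence
$$
\mathsf{MR}(X_{m+1})=\frac{\log(1+1/m)}{\log(1+1/(2m-1))}=2-\frac3{2m}+O(m^{-2}).
$$

Conversely, suppose that $\mathsf{MR}(X_n)\le2-2c/n$ for large $n$, where $c>0$. We show that $c\le3/4$. All indices below are large.

Put $\delta_n=2q_n$, so that $\delta_n-h_n\ge ch_n/n$. Since $\operatorname{dist}(x_{n+1},X_n)\le h_n<\delta_n$, this distance equals $\delta_{n+1}$, and
$$
h_{n+1}<\delta_{n+1}\le h_n .
$$
Call a component of $[0,1]\setminus X_n$ an *inner gap* if both its ends are design points, and an *outer gap* otherwise. Its *radius* is half its length in the first case and its length in the second. Step $n$, the insertion of $x_{n+1}$, must split the unique gap of radius $h_n$. As $h_n\to0$, every gap is eventually split.

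Splitting an outer gap leaves pieces of radius at most $h_n/2$, because $h_n-\delta_{n+1}\le h_{n+1}<\delta_{n+1}$. Since $h_N\ge1/(2N)$, only $O(\log N)$ of the first $N$ steps are outer.

An inner step $n$ leaves pieces of lengths $\delta_{n+1}$ and $2h_n-\delta_{n+1}$. Let $n^*$ be the first step that splits one of them. It splits the longer piece and leaves the other, so
$$
2h_{n^*}=2h_n-\delta_{n+1}\ge h_n,\qquad 2h_{n^*+1}\ge\delta_{n+1}>h_{n+1}. \tag{4.1}
$$
With $G_n=h_n-h_{n+1}$, this gives $G_{n^*}\le h_n-\delta_{n+1}$. Therefore
$$
G_n\ge\frac{c\,h_{n+1}}{n+1}+G_{n^*}. \tag{4.2}
$$

We claim that $n^*\le2n+O(\log n)$. A gap split strictly between steps $n$ and $n^*$ has radius greater than $h_n/2$. It is either one of the at most $n+2$ gaps of $X_{n+1}$, or the longer piece left by an inner step $i\in(n,n^*)$ with $2h_i-\delta_{i+1}>h_n$. For such an $i$,
$$
h_n-h_{i+1}>2(h_n-h_i).
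$$
The quantity $h_n-h_i$ increases with $i$ and lies between $G_n$ and $h_n$. By (4.2), $h_n=O(nG_n)$. So it can double only $O(\log n)$ times, which proves the claim.

Step $n^*$ is again inner, so (4.2) can be iterated any fixed number of times. By (4.1) and the claim, each new term is at least $1/4-o(1)$ times the preceding one. At inner steps we therefore have
$$
\log\frac{h_n}{h_{n+1}}\ge\frac{4c/3-o(1)}n .
$$
The sum of $1/n$ over the outer steps $n\le N$ is $O(\log\log N)$. Summing over the inner steps and using $h_N\ge1/(2N)$ gives $4c/3\le1$. Thus $\kappa([0,1])=3/2$. ∎

### 4.2. The cube with the maximum norm

Let $d\ge2$. The upper bound is Theorem 1.1(i). For the lower bound, we refine a slightly deformed grid in one direction at a time.

Fix $0<\gamma<1/d$, $\ 2^\gamma<\lambda<2^{1/d}$ and $0<\varepsilon<1/2$. Choose a large integer $B$. Then choose large multiples $m_1,m_2,\dots$ of $4B$ with
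$$
m_{k+d}=2m_k,\qquad m_{k+1}\ge\lambda m_k .
$$
Constants in $O(\cdot)$ now depend only on $d$. For $1\le b\le B$, put
$$
\varphi_b=\varphi_0(1+b/B)^{-\gamma},\qquad \alpha_b=\tfrac12(\varphi_{b-1}+\varphi_b),\qquad \beta_b=\tfrac12(\varphi_{b-1}-\varphi_b),
$$
where $\varphi_0$ is chosen so that $\sum_b\alpha_b=B$. Then $\varphi_B<1<\varphi_0=2^\gamma\varphi_B$ and $\beta_b=O(1/B)$.

Index the coordinate directions modulo $d$. Let $U_k$ be the product grid in $[0,1]^d$ with $m_l$ equal intervals in direction $l$, for $k\le l<k+d$. Its edges in direction $l$ are called *$l$-edges*. Bisecting the $k$-edges of $U_k$ gives $U_{k+1}$.

**The deformation.** We define a map $\Psi$ on $\bigcup_kU_k$. Its coordinate $\Psi_l(u)$ vanishes when $u_l=0$ and is determined by its increments along $l$-edges.

Cut the cube in direction $l$ into $2B$ equal slabs, named in order $(1,+),(1,-),\dots,(B,+),(B,-)$. An *$l$-column* is a maximal set of $l$-edges in the first slab that differ only in the coordinate $u_{l+1}$. Each column will have an *offset* $\chi$. An edge in it has the label
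$$
\xi=\varepsilon+(1-2\varepsilon)(u_{l+1}+\chi),
$$
and the translate of this edge in slab $(b,\pm)$ gets the increment $(\alpha_b\pm\beta_b\xi)/m_l$. The increments along each grid line then sum to 1.

The grid $U_l$ has $T_l=\frac{m_l}{2B}\prod_{i=2}^{d-1}(m_{l+i}+1)$ columns in direction $l$. Put $\Delta_l=1/m_{l+1}$. Let $\sigma_l=\Delta_l/T_l$ for $l\le d$, and $\sigma_{l+d}=2^{-d}\sigma_l$. Then $\Delta_l/\sigma_l$ is an even integer, at least $T_l$. We maintain the following condition:
$$
\text{the offsets of the $l$-columns lie in }\sigma_l(\mathbb Z+\tfrac12)\text{ and are distinct modulo }\Delta_l. \tag{4.3}
$$
Bisection in direction $l+1$ only adds edges to existing $l$-columns. New columns arise in two ways.

1. A column is present in $U_1$, or is created by bisection in a direction other than $l$ and $l+1$. Its *target* is $0$ in the first case, and the mean of the two adjacent old offsets in the second. Give each such column an unused residue allowed by (4.3). Choose the representatives successively along direction $l$, so that all partial sums of (offset $-$ target) lie in $[-\Delta_l/2,\Delta_l/2]$.

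2. Bisection in direction $l$ replaces an $l$-column of offset $\chi$ by two $(l+d)$-columns. Give them the offsets $\chi\pm\frac12\sigma_{l+d}$ if $(\chi\bmod\Delta_l)<\Delta_l/2$, and $\chi\pm\frac32\sigma_{l+d}$ otherwise.

The second rule leaves $\Psi$ unchanged at old points. It also preserves (4.3). Indeed, suppose two new offsets agree modulo $\Delta_{l+d}=\Delta_l/2$. Their shifts then agree modulo $\sigma_l\ge4\sigma_{l+d}$, and so are equal. The two parents agree modulo $\Delta_l/2$ and lie in the same half modulo $\Delta_l$, so they coincide.

All offsets are $O(\sum_l\Delta_l)=O(1/m_1)$. For large $m_1$, all labels therefore lie in $[\varepsilon/2,1-\varepsilon/2]$, and all increments along $l$-edges lie in $[\varphi_B/m_l,\varphi_0/m_l]$.

Let $\tau_k$ be the largest value of $|\Psi_l(u)-\Psi_l(u')|/\|u-u'\|$, over all $l$ and all edges $uu'$ of $U_k$ not in direction $l$. The bound on partial sums gives $\tau_1=O(1/B+1/m_1)$. At each new point of $U_{k+1}$, the two rules make $\Psi$ differ by $O(m_k^{-2})$ from the mean of its values at the ends of the bisected edge. Thus $\tau_{k+1}\le\tau_k+O(1/m_k)$, and
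$$
\tau:=\sup_k\tau_k=O(1/B).
$$

**The sequence.** Start with $\Psi(U_1)$ in any order. For $k=1,2,\dots$, add the images of the midpoints of the $k$-edges of $U_k$, in decreasing order of increment.

Suppose $x_n$ comes from a $k$-edge in slab $(b,\pm)$ with increment $\Lambda/m_k$. Put
$$
g=(1-2\varepsilon)\beta_b\sigma_k,\qquad \vartheta=3\cdot2^{-d-1}.
$$
By (4.3) and the range of the labels, every later $k$-edge has increment at most $(\Lambda-g)/m_k$, and $\Lambda-g\ge\varphi_B$. We claim that, for large $B$,
$$
2q(X_n)\ge\frac{\Lambda-\vartheta g}{2m_k},\qquad h(X_n)\le\frac{\Lambda-g}{2m_k}. \tag{4.4}
$$

For the first bound, the halves of the current edge have increments at least $(\Lambda-\vartheta g)/(2m_k)$ by rule 2. The halves of earlier $k$-edges have increments at least $\Lambda/(2m_k)$, since $\vartheta<1$. Two distinct points $u,u'\in U_{k+1}$ that are not the ends of a half-edge satisfy $\|u-u'\|\ge1/m_{k+d-1}\ge\lambda/(2m_k)$. For them,
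$$
\|\Psi(u)-\Psi(u')\|\ge(\varphi_B-d\tau)\|u-u'\|\ge\frac{\varphi_0}{2m_k}.
$$

For the second bound, extend $\Psi|_{U_k}$ multilinearly over the cells of $U_k$. The extension maps each face of the cube into itself, so it is onto by the Poincaré–Miranda theorem. Given $x$ in the cube, take a preimage and round its coordinates in the directions other than $k$ to the grid. Then move by $O(\tau/m_k)$ in direction $k$ to restore the $k$-th coordinate of the image. We arrive on a $k$-edge.

In each direction other than $k$, the points that $\Psi$ assigns to the ends and midpoint of this edge differ from $x$ by at most
$$
\frac{\varphi_0}{2m_{k+1}}+O\Bigl(\frac{\tau}{m_k}\Bigr)\le\frac{\varphi_B}{2m_k}.
$$
In direction $k$, one of those already in $X_n$ is within $(\Lambda-g)/(2m_k)$ of $x$ if the edge is unsplit, and within $\varphi_0/(4m_k)\le\varphi_B/(2m_k)$ if it is split. This proves (4.4). Consequently,
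$$
2-\mathsf{MR}(X_n)\ge2(1-\vartheta)\,g/\varphi_{b-1}.
$$

Finally, let $\Pi_k=m_k\cdots m_{k+d-1}$. The design $X_n$ contains $\Psi(U_k)$ and the new points from the first $2(b-1)$ slabs, so $n\ge\Pi_k(B+b-1)/B$. The product $\sigma_k\Pi_k$ has period $d$ in $k$, and it is at least $2B(1-\varepsilon)$ for large $m_1$. Also
$$
\frac{2\beta_b}{\varphi_{b-1}}=1-\Bigl(1-\frac1{B+b}\Bigr)^{\gamma}\ge\frac\gamma{B+b}.
$$
Combining these estimates, for every $n>|U_1|$,
$$
n\bigl(2-\mathsf{MR}(X_n)\bigr)\ge2(1-\vartheta)\,\gamma\,(1-\varepsilon)(1-2\varepsilon)\,\frac B{B+1}.
$$
The right side can be made arbitrarily close to $(2-3\cdot2^{-d})/d$. ∎
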